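\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathfrak R^{\mathrm{dir}}}

\title{Learning from Rejected Batches:\\
A Short Proof of the Training Guarantee for Batch Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sampling methods enlarge a minibatch until its gradient can be trusted. Rana, Das, More, and Gupta showed that one such rule, combined with an arbitrary optimizer, converges geometrically under the Polyak--{\L}ojasiewicz condition, and they bounded the number of examples it draws. Their proof analyzes progress and sampling cost separately. We obtain both from one observation: the quantity
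\[
 w=\frac{\gamma}{2+\gamma}\,(\|h\|+r)
\]
is a weighted average of the two sides of the batch test $r\le(\gamma/2)\|h\|$. Here $h$ is the batch gradient and $r$ is its confidence radius. Acceptance therefore forces a large decrease in loss, while rejection shows that the batch was small. This proves the full theorem, with a slightly smaller sample bound. It also removes a condition-number factor from the cost of certifying the final accuracy. We include a direct proof of their Rademacher bound for a single update.
\end{abstract}

\section{Introduction}

The batch size controls how closely a sampled gradient follows the population gradient. Far from a minimum, a few examples may reveal a descent direction. Near a minimum, many more are needed. An adaptive rule chooses the size from the data, so its analysis must control both the updates it takes and the batches it throws away.

\citet{rana2026} study a rule that doubles the batch until a confidence radius is small compared with the sampled gradient. Their main guarantee, Theorem~5 of that paper, gives geometric convergence and an explicit bound on the total sample cost. The only earlier proof we know is in their Appendix~D.1. After proving contraction, it derives a sufficient condition for acceptance in terms of the unknown gradient and deduces termination by a limit argument. It then constructs a trial index for each step, bounds that index and its confidence level, and verifies the sufficient condition there.

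We avoid predicting which trial will succeed. Every batch, accepted or not, supplies an upper bound $U$ on the current excess loss. An accepted batch lowers the loss by a fixed fraction of $U$. A rejected batch has size at most a multiple of $1/U$, up to a logarithm. These two facts are the two cases of one comparison, and they leave only a telescoping sum to evaluate.

This note makes three contributions:
\begin{enumerate}
\item We prove the training guarantee for the same algorithm under the same assumptions (Theorem~\ref{thm:main}, Appendices~\ref{app:trial} and~\ref{app:count}). The sufficient condition, the limit argument, and the constructed index all disappear, and the Polyak--{\L}ojasiewicz (PL) inequality is used once. The additive term $4\overline T$ in the sample bound becomes $\overline T$.
\item We apply the same lemma to the observable stopping rule of \citet{rana2026}. Up to logarithms, this saves a factor $L/\mu$ in the $1/\varepsilon$ term of its cost (Proposition~\ref{prop:stop}).
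\item We also prove the two other theorems of that paper, which concern a single update (Theorems~\ref{thm:rad} and~\ref{thm:step}). One supermartingale replaces the combination of symmetrization with an independent sample and McDiarmid's inequality. The saving here is smaller, and Theorem~\ref{thm:main} does not depend on this part.
\end{enumerate}

\subsection{Related Work}

\subsubsection{Complexity Measures and Concentration}

\citet{bartlett2002} develop risk bounds based on Rademacher complexity. The usual proofs combine symmetrization with the bounded differences inequality \citep{mcdiarmid1989}. \citet{rana2026} apply this method to derivatives along an optimizer's updates. Appendix~\ref{app:rad} uses two classical devices: replacing summands one at a time \citep{lindeberg1922} and iterating a conditional exponential moment bound \citep{hoeffding1963,azuma1967}. We claim no priority for the elementary convexity inequality used there.

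\subsubsection{Stochastic Optimization and Adaptive Sampling}

\citet{byrd2012} select sample sizes by a norm test and obtain a total cost of order $1/\varepsilon$ for a gradient method with growing samples. \citet{bollapragada2018} replace the norm test by an inner-product test. \citet{pirotta2017} choose batch sizes from a confidence bound on the improvement. \citet{jastrzebski2026} fixes each batch size from past observations and proves guarantees in expectation for that different rule. The passage from sufficient decrease to a linear rate is due to \citet{polyak1963}; see also \citet{karimi2016}.

\subsubsection{Unsuccessful Iterations}

In direct search, a failed iteration certifies that the gradient is small \citep{kolda2003}. \citet{konecny2014} organize a short complexity analysis around this fact. \citet{khanh2022} study inexact gradient methods with null iterations, at which the iterate does not move. Our use of rejected batches borrows the direct search viewpoint. The algorithm, the union bound, the stopping test, and the reduction of the cost to a sum of reciprocal losses are those of \citet{rana2026}. What we add is the weighted average that handles both outcomes of a trial with their exact constants.

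\section{Setup and Notation}\label{sec:setup}

Write $\ell(\theta;z)$ for the loss of parameters $\theta\in\R^p$ on an example $z$, and let $F(\theta)=\E\ell(\theta;Z)$. We suppose throughout that $\nabla F(\theta)=\E\nabla\ell(\theta;Z)$. Given the training history $\mathcal F$, a batch $Z_1,\dots,Z_B$ consists of independent copies of $Z$. This covers sampling with replacement from a fixed dataset. At the current parameters, put
\[
 g=\nabla F(\theta),\qquad
 h=\frac1B\sum_{i=1}^B\nabla\ell(\theta;Z_i),\qquad
 \xi(z)=\nabla\ell(\theta;z)-g.
\]
The norm $\|\cdot\|$ is Euclidean. The noise is \emph{$\sigma$-sub-Gaussian} at $\theta$ if
\begin{equation}\label{eq:subg}
 \E[e^{s\xi_j(Z)}\mid\mathcal F]\le e^{s^2\sigma^2/2}
 \qquad(s\in\R,\ 1\le j\le p).
\end{equation}
We call $F$ \emph{$L$-smooth} if $\nabla F$ is $L$-Lipschitz. Integrating along a segment then gives
\begin{equation}\label{eq:smooth}
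 F(\theta)-F(\theta-d)\ge g^\top d-\tfrac L2\|d\|^2
 \qquad(d\in\R^p).
\end{equation}

\section{Directional Rademacher Complexity}\label{sec:rad}

We begin with one update, conditional on the history. An optimizer is then a fixed map $T$ from batch gradients to directions. Fix a set $\mathcal H$ with $\Pr(h\notin\mathcal H)\le\alpha$, and let $\cU=T(\mathcal H)$. With independent uniform signs $\varepsilon_i$ that are independent of the data, define
\[
 \cR=\E\sup_{u\in\cU}\Bigl|\frac1B\sum_{i=1}^B\varepsilon_i\,\xi(Z_i)^\top u\Bigr|.
\]

\begin{theorem}[{\citealp[Theorem~1]{rana2026}}]\label{thm:rad}
We have $\E\sup_{u\in\cU}|(h-g)^\top u|\le2\cR$. If $\sup_{u\in\cU}|\xi(Z)^\top u|\le M$ almost surely and $0<\delta<1$, then
\begin{equation}\label{eq:dev}
 \sup_{u\in\cU}|(h-g)^\top u|\le e:=2\cR+M\sqrt{\frac{2\log(1/\delta)}B}
\end{equation}
with probability at least $1-\delta$.
\end{theorem}

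To turn this into a statement about the loss, fix $Q\succeq0$ such that
\begin{equation}\label{eq:Q}
 F(\theta-\eta u)\le F(\theta)-\eta g^\top u+\tfrac12\eta^2u^\top Qu
\end{equation}
for all $u\in\cU$ and all permitted step sizes $\eta\ge0$. Suppose that $A=\inf_{x\in\mathcal H}x^\top T(x)$ is finite and that $C=\sup_{u\in\cU}u^\top Qu$ is positive and finite.

\begin{theorem}[{\citealp[Theorem~2]{rana2026}}]\label{thm:step}
Under these assumptions and those of \eqref{eq:dev}, the following holds with probability at least $1-\alpha-\delta$. For $u=T(h)$ and all permitted $\eta$,
\[
 F(\theta)-F(\theta-\eta u)
 \ge\eta(h^\top u-e)-\tfrac12\eta^2u^\top Qu
 \ge\eta(A-e)-\tfrac12\eta^2C.
\]
In particular, the step size $(A-e)_+/C$, if permitted, lowers $F$ by at least $(A-e)_+^2/(2C)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:rad}.

\section{Training Guarantees}\label{sec:training}

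We turn to the training rule of \citet{rana2026}. Its inputs are $L$, $\sigma>0$, $\gamma\in(0,1]$, and $\delta\in(0,1)$. For $t,k\ge0$, set
\begin{equation}\label{eq:radius}
 \delta_{t,k}=\frac{36\delta}{\pi^4(t+1)^2(k+1)^2},\qquad
 q_{t,k}=\log\frac{2p}{\delta_{t,k}},\qquad
 r_{t,k}=\sigma\sqrt{\frac{2p\,q_{t,k}}{2^k}}.
\end{equation}
The $\delta_{t,k}$ sum to $\delta$, and $q_{t,k}$ is positive and increasing in each index.

Step $t$ runs trials $k=0,1,\dots$ at the parameters $\theta_t$. Trial $k$ computes the gradient $h$ of a fresh batch of $2^k$ examples. With $r=r_{t,k}$, the trial is \emph{accepted} if
\begin{equation}\label{eq:test}
 r\le\tfrac\gamma2\|h\|,
\end{equation}
and is \emph{rejected} otherwise. The first accepted batch ends the search and is passed to the optimizer, which updates its memory and proposes a direction $u$. The proposal is kept if $u\ne0$ and $h^\top u\ge\gamma\|h\|\|u\|$. Otherwise it is replaced by $u=h$. The new parameters are
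\begin{equation}\label{eq:update}
 \theta_{t+1}=\theta_t-\frac{h^\top u-r\|u\|}{L\|u\|^2}\,u.
\end{equation}

\begin{theorem}[{\citealp[Theorem~5]{rana2026}}, with a smaller first term]\label{thm:main}
Suppose that $F$ is $L$-smooth and has finite minimum $F_*$. At every point of $\mathcal S_0=\{\theta:F(\theta)\le F(\theta_0)\}$, suppose that \eqref{eq:subg} holds and that
\begin{equation}\label{eq:pl}
 \|\nabla F(\theta)\|^2\ge2\mu(F(\theta)-F_*),
\end{equation}
where $0<\mu\le L$. Write $E_t=F(\theta_t)-F_*$, fix $0<\varepsilon<E_0$, and put
\begin{gather}
 \lambda=\frac{\mu\gamma^2}{L(2+\gamma)^2},\qquad
 a=\frac{p\sigma^2}{L\lambda},\qquad
 \overline T=\left\lceil\frac{\log(E_0/\varepsilon)}{-\log(1-\lambda)}\right\rceil,\notag\\
 K=\min\{k\ge0:2^k\varepsilon\ge a\,q_{\overline T,k}\},\qquad
 \Lambda=q_{\overline T,K}.\label{eq:K}
\end{gather}
With probability at least $1-\delta$, all of the following hold.
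\begin{enumerate}
\item[(a)] Each update taken by the rule satisfies $E_{t+1}\le(1-\lambda)E_t$.
\item[(b)] Each search before $T_\varepsilon=\inf\{t:E_t\le\varepsilon\}$ terminates, and $T_\varepsilon\le\overline T$.
\item[(c)] The number $N$ of examples drawn in steps $t<T_\varepsilon$, rejected batches included, satisfies
\[
 N\le\overline T+\frac{4a\Lambda}{\lambda\varepsilon}.
\]
\end{enumerate}
\end{theorem}

The constants $\lambda,a,\overline T,K,\Lambda$ equal the constants $\lambda,a,\overline T,K_\varepsilon,\Lambda_\varepsilon$ of the original statement. The index $K$ exists because $q_{\overline T,k}$ grows only logarithmically in $k$.

The proof rests on a deterministic fact about a single trial.

\begin{lemma}[Progress or a Small Batch]\label{lem:trial}
In the setting of Theorem~\ref{thm:main}, consider trial $k$ at a point $\theta_t\in\mathcal S_0$, and suppose that $\|h-g\|\le r$. Then
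\[
 U:=\frac{(\|h\|+r)^2}{2\mu}\ge E_t,
\]
and
\begin{align}
 E_{t+1}&\le E_t-\lambda U&&\text{if the trial is accepted,}\label{eq:accept}\\
 2^kU&<a\,q_{t,k}&&\text{if the trial is rejected.}\label{eq:reject}
\end{align}
\end{lemma}

When $\mu$ is known, $U$ can be computed from the batch. The stopping rule of \citet[Appendix~D.1]{rana2026} amounts to returning $\theta_t$ as soon as a trial has $U\le\varepsilon$. This check is made before \eqref{eq:test}.

\begin{proposition}[Certified Stopping]\label{prop:stop}
In the setting of Theorem~\ref{thm:main}, let $T'=\overline T+\lceil1/\lambda\rceil$. Define $K',\Lambda'$ by \eqref{eq:K} with $T'$ in place of $\overline T$. With probability at least $1-\delta$, the rule stops at a point with $E_t\le\varepsilon$ after drawing at most $T'+9a\Lambda'/(\lambda\varepsilon)$ examples.
\end{proposition}

The earlier bound for this rule contains the term $4a\Lambda_{\rm low}/(\lambda\varepsilon_{\rm low})$, where $\varepsilon_{\rm low}<\mu\varepsilon/L$ and $\Lambda_{\rm low}$ is the corresponding logarithm. The three results of this section are proved in Appendix~\ref{app:training}.

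\appendix

\section{Directional complexity bounds}\label{app:rad}

\paragraph{Concentration.}
We prove Theorem~\ref{thm:rad}. Write $X_i=\xi(Z_i)$ and $|x|_\cU=\sup_{u\in\cU}|x^\top u|$. We may assume $\cR<\infty$. Jensen's inequality then gives $\E|X_i|_\cU\le B\cR<\infty$, so we can work in the subspace where the seminorm $|\cdot|_\cU$ is finite. For $0\le i\le B$, define
\[
 \phi_i(x)=\E\Bigl|x+2\sum_{j>i}\varepsilon_jX_j\Bigr|_\cU,\qquad
 V_i=\phi_i(X_1+\dots+X_i).
\]
The sequence starts at $V_0=2B\cR$ and ends at $V_B=B|h-g|_\cU$. Since $\phi_i$ is convex and $\E X_i=0$, for $i\ge1$ we have
\[
 \E\phi_i(x+X_i)
 \le\tfrac12\E\phi_i(x+2X_i)+\tfrac12\phi_i(x)
 \le\tfrac12\E\phi_i(x+2X_i)+\tfrac12\E\phi_i(x-2X_i)
 =\phi_{i-1}(x).
\]
Thus $(V_i)$ is a supermartingale, and $\E V_B\le V_0$ is the first claim.

Now let $|X_i|_\cU\le M$, with $M>0$; the case $M=0$ is trivial. Given $X_1,\dots,X_{i-1}$, the variable $V_i$ is within $M$ of $\phi_i(X_1+\dots+X_{i-1})$. Any variable $Y$ confined to an interval of length $2M$ satisfies $\log\E e^{sY}\le s\E Y+s^2M^2/2$. This is Hoeffding's lemma: the second derivative of the left side is the variance of a distribution on that interval, so it is at most $M^2$. For $s\ge0$, it follows that
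\[
 \E[e^{sV_i}\mid X_1,\dots,X_{i-1}]\le e^{sV_{i-1}+s^2M^2/2}.
\]
Iterating and applying Markov's inequality with $s=y/(BM^2)$ gives $\Pr(V_B>V_0+y)\le e^{-y^2/(2BM^2)}$. Taking $y=M\sqrt{2B\log(1/\delta)}$ proves \eqref{eq:dev}.\qed

\paragraph{Descent.}
Theorem~\ref{thm:step} follows as in the original paper. Outside an event of probability $\alpha+\delta$, both $h\in\mathcal H$ and \eqref{eq:dev} hold. Then $u=T(h)$ lies in $\cU$, so $g^\top u\ge h^\top u-e$. Substitute this in \eqref{eq:Q} and use $h^\top u\ge A$ and $u^\top Qu\le C$. The last claim is the value of the resulting bound at $\eta=(A-e)_+/C$.\qed

\section{Training guarantees}\label{app:training}

\subsection{The two outcomes of a trial}\label{app:trial}

We prove Lemma~\ref{lem:trial}. By \eqref{eq:pl}, $2\mu E_t\le\|g\|^2\le(\|h\|+r)^2$, so $E_t\le U$. Put
\[
 w=\frac{\gamma}{2+\gamma}(\|h\|+r)
  =\frac{\gamma}{2+\gamma}\cdot r+\frac{2}{2+\gamma}\cdot\frac\gamma2\|h\|.
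\]
The first expression gives $w^2=2L\lambda U$. The second shows that $w$ is an average, with positive weights, of the two sides of \eqref{eq:test}.

If the trial is rejected, then $w<r$. Squaring gives $2L\lambda U<2p\sigma^2q_{t,k}/2^k$, which is \eqref{eq:reject}.

If the trial is accepted, then $0<r\le w\le\frac\gamma2\|h\|$. Whether or not the proposal was kept, $u\ne0$ and the unit vector $v=u/\|u\|$ satisfies $h^\top v\ge\gamma\|h\|\ge2w$. Hence
\[
 g^\top v\ge s:=h^\top v-r\ge w.
\]
The update \eqref{eq:update} subtracts $(s/L)v$, so \eqref{eq:smooth} gives
\[
 E_t-E_{t+1}\ge\frac sL\,g^\top v-\frac{s^2}{2L}\ge\frac{s^2}{2L}\ge\frac{w^2}{2L}=\lambda U.
\]
This is \eqref{eq:accept}.\qed

\subsection{Loss decrease and sample requirements}\label{app:count}

We prove Theorem~\ref{thm:main}. Call trial $(t,k)$ \emph{bad} if it is carried out, $\theta_t\in\mathcal S_0$, and $\|h-g\|>r$. The first two conditions are determined before the batch is drawn. The third requires some coordinate of $h-g$ to exceed $r/\sqrt p$ in absolute value. By \eqref{eq:subg} and the Chernoff bound, the trial is bad with probability at most
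\[
 2p\exp\Bigl(-\frac{2^kr_{t,k}^2}{2p\sigma^2}\Bigr)=\delta_{t,k}.
\]
So no trial is bad with probability at least $1-\delta$. Assume this from now on.

\paragraph{(a)}
If $\theta_t\in\mathcal S_0$ and an update is taken, then \eqref{eq:accept} and $U\ge E_t$ give $E_{t+1}\le(1-\lambda)E_t$. In particular $\theta_{t+1}\in\mathcal S_0$. By induction, (a) holds and Lemma~\ref{lem:trial} applies to every trial.

\paragraph{(b)}
Suppose the run reaches step $t$ with $E_t>\varepsilon$. By (a), $\varepsilon<(1-\lambda)^tE_0$, so $t<\overline T$. By \eqref{eq:reject}, any rejected trial $k$ of this step satisfies
\begin{equation}\label{eq:small}
 2^k\varepsilon<2^kE_t<a\,q_{\overline T,k}.
\end{equation}
This fails for $k=K$, so the search ends at some trial $k_t\le K$. This proves (b).

\paragraph{(c)}
Step $t<T_\varepsilon$ draws $2^{k_t+1}-1$ examples. Either $k_t=0$, or trial $k_t-1$ was rejected and \eqref{eq:small} gives $2^{k_t-1}<a\Lambda/E_t$. In both cases the step costs at most $1+4a\Lambda/E_t$. For $1\le t<T_\varepsilon$, part (a) can be written as $\lambda/E_t\le1/E_t-1/E_{t-1}$. Also $\lambda/E_0\le1/E_0$. Summing,
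\[
 N\le T_\varepsilon+4a\Lambda\sum_{t<T_\varepsilon}\frac1{E_t}
 \le T_\varepsilon+\frac{4a\Lambda}{\lambda E_{T_\varepsilon-1}}
 \le\overline T+\frac{4a\Lambda}{\lambda\varepsilon}.
\]
This completes the proof.\qed

\subsection{Stopping}\label{app:stop}

We prove Proposition~\ref{prop:stop}. Assume again that no trial is bad. Since $U\ge E_t$, the rule can stop only when $E_t\le\varepsilon$. The steps before $T_\varepsilon$ are therefore unchanged, and Theorem~\ref{thm:main}(c) bounds their cost.

Every trial that does not stop the run has $U>\varepsilon$. By \eqref{eq:accept}, each further update lowers the loss by more than $\lambda\varepsilon$. As $E_{T_\varepsilon}\le\varepsilon$, fewer than $1/\lambda$ such updates occur. Thus at most $n=\lceil1/\lambda\rceil$ further searches begin, all at steps $t<T'$.

In these searches, \eqref{eq:reject} gives $2^k\varepsilon<a\,q_{T',k}$ for each rejected trial. Each search therefore accepts or stops by trial $K'$, and it costs at most $1+4a\Lambda'/\varepsilon$, as in part (c). In particular, the run stops. Monotonicity of $q_{t,k}$ gives $K\le K'$ and $\Lambda\le\Lambda'$, so the total cost is at most
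\[
 \overline T+n+\frac{4a\Lambda'}{\lambda\varepsilon}(1+\lambda n)
 \le T'+\frac{9a\Lambda'}{\lambda\varepsilon}.
\]
The last inequality uses $\lambda n\le1+\lambda$ and $\lambda\le1/9$.\qed

\end{document}
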